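# Exact Recall–Bandwidth–Leakage Laws for Deletable Facts in Long Random Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a model can recall when its facts are kept in a deletable module and may be mentioned anywhere in a long context. There are $m$ random facts and $L$ i.i.d. context tokens. An arbitrary backbone reads the context, sends $b$ bits to the module over any number of rounds, and receives $a$ bits. The backbone itself holds $s$ bits of information per fact, which survive deletion of the module. Put $\rho=\min\{1,b/(L\log(m/a))\}$, and let $m/a$ and $\rho L$ grow while the excess rule risk $\Delta$ vanishes.

For single-token facts, the optimal recall is, up to $o(1)$, the largest $\varphi$ with $\mathrm{kl}(\varphi\|\rho)\le s$. The converse holds for every token law. Attaining it uses a non-atomic law and mild growth conditions.

We prove a second exact law for facts keyed by $k\ge2$ scattered tokens from a uniform vocabulary of size $V$. It assumes $m=V^{\alpha+o(1)}$ with $k-1<\alpha<k$, and $L,a,1/\Delta=m^{o(1)}$. If $\rho\to0$, full recall then leaves at least $(k-1-o(1))\log L$ bits per fact in the backbone. Both laws are information-theoretic and place no limit on computation.

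## 1. Introduction

An attractive design for a trustworthy model puts general competence in a backbone and specific facts in a separate component. The component may be a final MLP, a routed expert or an external database. Deleting it should remove the facts and preserve the competence.

The paper *Bayes-Optimal Coexistence via Fact Localizability in Trainable-Feature Decoder-Only Transformers*, cited below as [S], realizes this design in a version of the rules-and-facts model (Farné et al., 2026). Its attention heads do not depend on the facts, its final MLP stores them, and the cost to the Bayes rule is exponentially small. The construction is told where to look, however. Each fact is a whole input sequence, and it is recognized from the first token.

A useful fact has to be recalled wherever its subject is mentioned. The backbone must then decide which parts of the context to look up. To decide well, it needs to know which subjects have stored facts, and that knowledge remains after the module is deleted. We ask how much of it is unavoidable.

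One familiar strategy is to screen the context with a filter and look up what passes (Bloom, 1970). A deep network could do many other things. It could superpose tokens in one query, consult the module adaptively during a chain of thought, or split each fact between the two components. We determine the optimum over all such strategies, including its constants.

**Contributions.** Theorem 3.1 gives the exact law for single-token facts, together with a finite-size converse. Theorem 3.2 gives the exact law for relational facts over a finite vocabulary, when the context length is subpolynomial in the number of facts. By Corollary 3.3, a module that reads a vanishing fraction of such a context takes over at most a $1/k$ share of the storage. Theorem 3.4 shows that the polynomial-size decoder of [S] needs a number of heads proportional to the context length once the facts far outnumber its attention parameters. Corollary 3.5 turns single-token recall into a membership test on the backbone. Appendix A relates these results to earlier work, and Appendices B–E prove them.

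## 2. Setup and Definitions

Logarithms are to base two, and $\mathrm{kl}(\varphi\|\rho)$ is the relative entropy between Bernoulli laws.

**Contexts and facts.** An *ordinary context* is $X=(x_0,x_1,\dots,x_L)$. The tokens $x_1,\dots,x_L$ are i.i.d. from a law $P$ on a standard Borel space. The independent variable $x_0$ holds the readout token and any other input. The Bayes rule $f^\star$ is any fixed square-integrable function.

A fact set is $F=(u_\mu,\delta_\mu)_{\mu\le m}$, with independent keys $u_\mu\sim P^k$ and independent uniform signs $\delta_\mu$. To form a *planted context*, choose $\mu$ uniformly, choose a uniform tuple $T=(t_1,\dots,t_k)$ of distinct positions in $[L]$, and overwrite $x_T$ by $u_\mu$. The desired output is then $f^\star(X)+\delta_\mu$.

For a predictor $f$ built from $F$, define
$$
\Delta(f)=\mathbb E_{\rm ordinary}(f-f^\star)^2,\qquad
\mathrm{Rec}(f)=1-\mathbb E_{\rm planted}(f-f^\star-\delta_\mu)^2 .
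$$
Both expectations include the facts. The first quantity is the excess squared risk over the Bayes rule. The second equals $\varphi$ for a predictor that answers a fraction $\varphi$ of the planted contexts correctly and returns $f^\star$ on the rest.

**Modular models.** An arbitrary randomized procedure maps $F$ to backbone parameters $\Theta$ and module parameters $\Xi$. The variable $\Theta$ takes finitely many values, with no bound on their number.

At inference the two parts communicate along a fixed binary protocol tree. Each backbone bit is a function of $(X,\Theta)$ and the earlier bits. Each module bit is a function of $\Xi$ and the earlier bits. On every path the backbone sends at most $b$ bits and the module at most $a$ bits, where $a\ge1$. The output is a function of $X$, $\Theta$ and the transcript $\Pi$.

This covers a transformer of any depth with a designated fact store. Repeated calls, including calls made during a chain of thought, add to $b$ and $a$.

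The *leakage* is $I(F;\Theta)/m$. Zero leakage means *exact deletability*: what remains after discarding the module is independent of the facts. Let $\mathrm{Rec}^*$ be the supremum of the recall over modular models with budgets $(b,a)$, leakage at most $s$ and excess rule risk at most $\Delta$.

**Relative bandwidth.** Put
$$
\ell=\log(m/a),\qquad \rho=\min\Big\{1,\frac{b}{L\ell}\Big\}.
$$
The *long-context regime* is any sequence of instances with
$$
\ell\to\infty,\qquad \rho L\to\infty,\qquad 0<\Delta\to0 .
$$
The budget $s\ge0$ may vary arbitrarily along the sequence.

## 3. Main Results

### 3.1. Single-Token Facts Obey an Exact Law

For $0\le\rho\le1$, let
$$
\Phi(s,\rho)=\max\{\varphi\in[0,1]:\mathrm{kl}(\varphi\|\rho)\le s\},
$$
and set $\Phi(s,\rho)=1$ for $\rho>1$.

**Theorem 3.1 (Recall–bandwidth–leakage law).** Let $k=1$.

(i) For every token law and every $\varepsilon>0$ with $\varepsilon^2m>ea$,
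$$
\mathrm{Rec}^*\le\Phi(s,\rho_\varepsilon)+3\sqrt\Delta+2\varepsilon,
\qquad
\rho_\varepsilon=\frac{b}{L\log(\varepsilon^2m/(ea))}+\frac1L .
$$

(ii) Suppose $P$ is non-atomic, and put $\lambda=\lceil\log(mL/\Delta)\rceil+2$. In the long-context regime, if $a\ge\lambda$ and $\log\lambda=o(\ell)$, then
$$
\mathrm{Rec}^*=\Phi(s,\rho)+o(1).
$$

Thus the best exactly deletable model has recall $\rho+o(1)$. Superposition and adaptivity do not improve on looking up $b/\ell$ tokens chosen blindly. For example, at $\rho=0.01$ the limiting recall without leakage is 1%. Raising it to 90% costs about 5.5 bits per fact in the backbone.

### 3.2. Relational Facts Resist Modular Storage

Fix $k\ge2$ and $\alpha\in(k-1,k)$. Let $P$ be uniform on a vocabulary of size $V$, a power of two, and let $m=V^{\alpha+o(1)}$. In this range a typical $(k-1)$-tuple extends to many keys, while a typical $k$-tuple is not a key. Recognizing a fact therefore involves all $k$ of its tokens. Define
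$$
\Psi(\rho)=\sup\big\{\Pr(\xi_1+\dots+\xi_k\ge1):\ \xi_j\text{ i.i.d. in }[0,1/\alpha],\ \mathbb E\xi_1\le\rho\big\}.
$$
Markov's inequality gives $\Psi(\rho)\le k\rho$. The choice $\xi_j\equiv1/k$ gives $\Psi(\rho)=1$ for $\rho\ge1/k$.

**Theorem 3.2 (Relational law).** In this setting and the long-context regime, suppose $a\ge2$ and $L,a,1/\Delta=m^{o(1)}$. Then
$$
\mathrm{Rec}^*=\min\Big\{1,\ \Psi(\rho)+\frac{s}{\log(L^{k-1}/\rho)}\Big\}+o(1).
$$

In contrast with the single-token case, leaking $o(\log L)$ bits per fact has no asymptotic benefit.

**Corollary 3.3 (Limit on offloading).** Assume the hypotheses of Theorem 3.2.

1. If $\rho\ge1/k$, recall $1-o(1)$ is attainable with zero leakage.
2. If $\rho\to\rho_0<1/k$, recall $1-o(1)$ requires $s\ge(1-k\rho_0-o(1))(k-1)\log L$.
3. If $1/\Delta=L^{o(1)}$, recall $1-o(1)$ is attainable with no module and $s=(k+o(1))\log L$.

So when $\rho\to0$ and $1/\Delta=L^{o(1)}$, even an unlimited module reduces the information required in the backbone by at most a fraction $1/k+o(1)$.

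### 3.3. A Converse for the One-Layer Decoder

Let $k=1$ and $x_0,\dots,x_L\sim N(0,I_d)$, and write $z_t=(x_t,e_t)$ for a token with its one-hot position. The decoder class of [S] has $H$ scalar heads and an MLP of width $W_f$:
$$
A_h=\sum_{t=1}^L\psi(\langle q_h,z_0\rangle\langle k_h,z_t\rangle)\langle v_h,z_t\rangle,\qquad
f=c+\langle w,A\rangle+\sum_{j\le W_f}\alpha_j(\langle b_j,A\rangle-\tau_j)_+ .
$$
All parameters have norm at most $B$. The score map $\psi$ is fixed, Lipschitz and not identically zero, with $\psi(0)=0$. The rule $f^\star$ is a linear combination of a fixed number $r$ of such heads, with bounded parameters.

**Theorem 3.4 (MLP width cannot replace heads).** Let $m\to\infty$.

(i) Fix $C$. Suppose $H,W_f,B,L,d\le m^C$ and $H(d+L)\log m=o(m)$. However the parameters are chosen from the facts, $\Delta(f)\to0$ implies
$$
\mathrm{Rec}(f)\le C'H/L+o(1),
$$
where $C'$ depends only on $C$ and $\psi$.

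(ii) For each $n\le L$, there is a decoder with $H=r+n$, $W_f=3mn$ and $B=O(m^2L^2)$ such that $\Delta(f)\le1/m$ and $\mathrm{Rec}(f)\ge n/L-o(1)$.

For facts at a known position, [S] needs only $r+O(\log m)$ heads. Under the hypotheses of (i), constant recall at unknown positions needs $\Omega(L)$ heads.

### 3.4. What Survives Deletion

**Corollary 3.5 (Recall implies membership inference).** Consider any modular model in the setting of Theorem 3.1(i). There is a test that sees the backbone, the index $\mu$, the keys other than $u_\mu$ and a candidate token, with the following guarantees for uniform $\mu$:

- It accepts $u_\mu$ with probability at least $\mathrm{Rec}(f)-3\sqrt\Delta-2\varepsilon$.
- It accepts a fresh token with probability at most $\rho_\varepsilon$.

Consequently, if $F\mapsto\Theta$ is $(\varepsilon_0,\delta_0)$-differentially private under replacement of one fact, then
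$$
\mathrm{Rec}(f)\le e^{\varepsilon_0}\rho_\varepsilon+\delta_0+3\sqrt\Delta+2\varepsilon .
$$

The test does not use the trained module, so no edit or deletion confined to the module affects it.

## 4. Proof Architecture and Implications

Both converses start from one comparison. We assign each context position an *exposure*, which measures the information that the transcript reveals about its token. The exposures sum to at most $b$ on average.

We then replace the planted key by a *decoy*, drawn from the law of that key given the backbone and the earlier keys. The module's $a$ bits carry only $a/m$ bits about an average key. We show that the replacement is undetectable unless the planted positions have total exposure at least about $\log(m/a)$. This is where the exact constant in $\rho$ comes from.

A decoy whose density is not too large blends into an ordinary context, where a nearly Bayes-optimal model must follow the rule. Recall therefore requires either high exposure or high decoy density. For $k=1$, a fresh token has one of these properties with probability at most about $\rho$, and data processing gives $\Phi$.

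For $k\ge2$, exposure given to one token is shared by all the tuples that contain it. The backbone might try to use its leakage to choose tokens that cover many plausible tuples at once. We show that it cannot. The decoy law inherits quasirandomness from the keys, and a sampling lemma transfers this to the context. What remains is the problem of allocating exposure, whose value is $\Psi$.

The results suggest applying a deletable store at every token. For instance, the construction in Theorem 3.4(ii) with $n=L$ is a token-wise MLP with $3m$ units followed by a sum. Placed before attention, that MLP needs only one pooling head. Designs that save bandwidth by calling the store selectively must pay in recall or in leakage.

## Impact Statement

Moving sensitive records to a removable component does not by itself make them deletable, because the mechanism that decides when to consult it can reveal which records exist. Our results quantify this in a random model and support auditing routers and query encoders along with fact stores. The membership test need not be efficient, and we do not present it as an attack on deployed systems.

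## References

[S] *Bayes-Optimal Coexistence via Fact Localizability in Trainable-Feature Decoder-Only Transformers.* Manuscript.

Andoni, A., Indyk, P., and Pătraşcu, M. On the optimality of the dimensionality reduction method. FOCS, 2006.

Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. JCSS, 2004.

Bloom, B. Space/time trade-offs in hash coding with allowable errors. CACM, 1970.

Carter, L., Floyd, R., Gill, J., Markowsky, G., and Wegman, M. Exact and approximate membership testers. STOC, 1978.

Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

Farné, G., Boncoraglio, F., and Zdeborová, L. The rules-and-facts model for simultaneous generalization and memorization in neural networks. arXiv:2603.25579, 2026.

Guo, A. and Li, J. Hallucination is a consequence of space-optimality: a rate-distortion theorem for membership testing. Preprint, 2026.

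Hoeffding, W. and Shrikhande, S. Bounds for the distribution function of a sum of independent, identically distributed random variables. Ann. Math. Statist., 1955.

Houliston, S. et al. Provable benefits of in-tool learning for large language models. Preprint, 2025.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces.* Springer, 1991.

Miltersen, P. B., Nisan, N., Safra, S., and Wigderson, A. On data structures and asymmetric communication complexity. JCSS, 1998.

Nichani, E., Lee, J. D., and Bietti, A. Understanding factual recall in transformers via associative memories. Preprint, 2024.

Pătraşcu, M. Unifying the landscape of cell-probe lower bounds. SIAM J. Comput., 2011.

Rudelson, M. and Vershynin, R. Sampling from large matrices: an approach through geometric functional analysis. JACM, 2007.

Sağlam, M. and Tardos, G. On the communication complexity of sparse set disjointness and exists-equal problems. FOCS, 2013.

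Sanford, C., Hsu, D., and Telgarsky, M. Representational strengths and limitations of transformers. NeurIPS, 2023.

Zhou, Y. The impossibility triangle of long-context modeling. arXiv:2605.05066, 2026.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. Relation to Set Disjointness

The closest mathematical predecessor is lopsided set disjointness (Miltersen et al., 1998; Andoni et al., 2006; Pătraşcu, 2011), together with sparse disjointness (Sağlam and Tardos, 2013). For $k=1$, zero leakage and high recall, the order of magnitude of our bandwidth bound belongs to that theory. Combining rectangles, Hellinger distance and a chain rule follows Bar-Yossef et al. (2004).

We add the exact success curve at every bandwidth and every amount of prior information held by the backbone, and the law for relational keys. We know of no earlier proof of either.

### A.2. Relation to Membership Filters

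Screening lookups is the idea of Bloom (1970). The cost $\log(1/\rho)$ per key is due to Carter et al. (1978), and its relative-entropy form for two-sided errors is also known (see Guo and Li, 2026). Those bounds concern a structure that is required to answer membership queries. Our backbone has no such requirement. The converse shows that a membership test can nevertheless be extracted from it, with the optimal error rates.

### A.3. Relation to Transformer Theory

Sanford et al. (2023) and Chen et al. (2024) use communication arguments to limit computations on the prompt. Zhou (2026) limits recall of associations supplied in the prompt. Nichani et al. (2024) study how many facts attention and MLP weights can store. Houliston et al. (2025) show that database access removes the parameter limit on recall when the query identifies what to look up. Our laws give the cost that returns when the model must first find the key.

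The position-selective heads and ReLU tents in Appendix E come from [S]. The sampling argument in Appendix D adapts the symmetrization method of Rudelson and Vershynin (2007). Without the cap $1/\alpha$, the problem defining $\Psi$ goes back to Hoeffding and Shrikhande (1955).

### A.4. Claims Not Made

The tokens are independent, and each test context has one planted fact. Leakage is Shannon information, which may be hard to extract. The optimal constructions use tables and hashes. We do not show that a standard transformer attains their constants or that gradient descent finds them. Our recall requirement differs from that of [S], and none of its theorems is contradicted.

## B. Exposure and the Decoy Lemma

### B.1. Three Experiments

Draw $(F,\Theta,\Xi)$, $\mu$ and $T$ as in Section 2. Write $U=(u_1,\dots,u_m)$ and $Z=(\mu,\Theta,u_1,\dots,u_{\mu-1})$. We run the model on three kinds of context.

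- Under $\mathbb P_0$, the context is ordinary.
- Under $\mathbb P_1$, we plant $x_T=u_\mu$.
- Under $\mathbb P_2$, we plant a decoy. It is drawn from the conditional law of $u_\mu$ given $Z$, independently of everything else given $Z$.

The marginal law of $X$ is the same in all three experiments. Since $\Theta$ is finite-valued, we may ignore null sets of contexts that depend on $\Theta$. For the same reason, the decoy law has a density $c_Z$ with respect to $P^k$. By independence of the keys and the chain rule,
$$
\frac{d\mathbb P_2}{d\mathbb P_0}=c_Z(x_T),\qquad
\mathrm{KL}(\mathbb P_2\|\mathbb P_0)=I(u_\mu;Z)=\frac{I(U;\Theta)}m\le s. \tag{1}
$$

For a density $y$ with respect to a probability measure, and $K>e$, we will use
$$
\int_{\{y>K\}}y\ \le\ \frac{\int y\log y}{\log(K/e)} . \tag{2}
$$
This holds because $y\log y-(y-1)\log e$ is nonnegative, and is at least $y\log(K/e)$ when $y>K$.

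### B.2. The Exposure Budget

For each leaf $\pi$ of the protocol tree,
$$
\mathbf 1\{\Pi=\pi\}=\mathcal A_\pi(X,\Theta)\,\mathcal B_\pi(\Xi),
$$
where each factor indicates that one party's bits agree with $\pi$. Let $\mathcal A^t_\pi$ be the integral of $\mathcal A_\pi$ over $x_{t+1},\dots,x_L$ under $P$. Let $\bar{\mathcal A}_\pi$ be its integral over the whole ordinary context. Put
$$
R_{\pi,t}=\mathcal A^t_\pi/\mathcal A^{t-1}_\pi ,
$$
with value one if the denominator vanishes. This ratio depends only on $\Theta,x_0,\dots,x_t$, and it integrates to one in $x_t$. The *exposure* of position $t$ is $\iota_t=\log R_{\Pi,t}$.

**Lemma B.1 (Exposure budget).** Under $\mathbb P_0$:

(i) for $K>e$, the expected number of positions with $\iota_t>\log K$ is at most $b/\log(K/e)$;

(ii) for $z\ge1$, we have $\sum_t(\iota_t)_+\le b+2zL$ with probability at least $1-2/z$.

*Proof.* Given $(\Theta,\Xi,x_0)$, at most $2^b$ transcripts are possible, and a possible transcript $\pi$ has probability $\mathcal A^0_\pi$. The exposures telescope:
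$$
\sum_t\iota_t=-\log\mathcal A^0_\Pi .
$$
Their sum therefore has mean at most $b$, and it exceeds $b+z$ with probability at most $2^{-z}$.

By Bayes' rule, $R_{\Pi,t}$ is the density of $x_t$ given $(\Theta,\Xi,x_0,\dots,x_{t-1},\Pi)$. Applying (2) and summing over $t$ proves (i). Also $\mathbb E_0(\iota_t)_-\le1$, since $-y\log y\le1$. Hence $\sum_t(\iota_t)_-\le zL$ with probability at least $1-1/z$, which proves (ii). ∎

### B.3. Replacing the Key by a Decoy

Let $\chi=\min\{1,2|f-f^\star|\}$. With $g=f-f^\star$, we have $1-(g-\delta_\mu)^2=2g\delta_\mu-g^2\le\chi$. Thus
$$
\mathrm{Rec}(f)\le\mathbb E_1\chi,\qquad \mathbb E_0\chi^2\le4\Delta. \tag{3}
$$

**Lemma B.2 (Decoy lemma).** Let $M=\varepsilon^2m/a$ and $D=\{\sum_{t\in T}\iota_t>\log M\}$. Then
$$
\mathrm{Rec}(f)\le\mathbb E_2\max\{\chi,\mathbf 1_D\}+2\varepsilon .
$$

*Proof.* Define
$$
\beta_\pi(Z,u)=\mathbb E[\mathcal B_\pi\mid Z,u_\mu=u],\qquad
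\bar\beta_\pi(Z)=\mathbb E[\mathcal B_\pi\mid Z].
$$

*Step 1: An ordinary transcript says little about one key.* Under $\mathbb P_0$, the context is independent of $(U,\Theta)$. Given $(X,\Theta)$, at most $2^a$ transcripts are possible. Hence
$$
I(u_\mu;\Pi\mid Z)=\frac{I(U;\Pi\mid\Theta)}m\le\frac{I(U;\Pi\mid\Theta,X)}m\le\frac am .
$$
The laws of $\Pi$ given $(Z,u_\mu)$ and given $Z$ are $\bar{\mathcal A}_\pi\beta_\pi$ and $\bar{\mathcal A}_\pi\bar\beta_\pi$. The inequality $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ gives
$$
\mathbb E\sum_\pi\bar{\mathcal A}_\pi\Big(\sqrt{\beta_\pi}-\sqrt{\bar\beta_\pi}\Big)^2\le\frac am . \tag{4}
$$

*Step 2: Planting has limited effect outside $D$.* Let $G_\pi=\mathbf 1\{\prod_{t\in T}R_{\pi,t}\le M\}$. Then
$$
\mathcal A_\pi G_\pi\le M\mathcal A^0_\pi\prod_{t\notin T}R_{\pi,t}.
$$
Fix $\Theta$, $T$ and $x_T$, and integrate out the other tokens in decreasing order of position. Each remaining ratio integrates to one. Therefore
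$$
\int\mathcal A_\pi G_\pi\le M\bar{\mathcal A}_\pi . \tag{5}
$$

*Step 3: Comparison.* The tuple $(Z,T,X)$ has the same law under $\mathbb P_1$ and $\mathbb P_2$. Given this tuple, the transcript has law $\mathcal A_\pi\beta_\pi(Z,x_T)$ under $\mathbb P_1$ and $\mathcal A_\pi\bar\beta_\pi(Z)$ under $\mathbb P_2$.

The variable $Y=(1-\chi)\mathbf 1_{D^c}$ is a $[0,1]$-valued function of $(\Theta,T,X,\Pi)$. By Cauchy–Schwarz, (5) and (4),
$$
|\mathbb E_1Y-\mathbb E_2Y|
\le\mathbb E\sum_\pi\mathcal A_\pi G_\pi|\beta_\pi-\bar\beta_\pi|
\le\sqrt{\frac{Ma}m}\,\Big(\mathbb E\sum_\pi\mathcal A_\pi\big(\sqrt{\beta_\pi}+\sqrt{\bar\beta_\pi}\big)^2\Big)^{1/2}
\le2\varepsilon .
$$
Finally, $\chi\le1-Y=\max\{\chi,\mathbf 1_D\}$, and (3) applies. ∎

## C. Proof of the Single-Token Law

The function $\Phi$ is nondecreasing in $\rho$. For $c\ge1$,
$$
\Phi(s,c\rho)\le c\,\Phi(s,\rho). \tag{6}
$$
If $c\rho\le1$, this follows from joint convexity, which gives $\mathrm{kl}(\varphi/c\|\rho)\le\mathrm{kl}(\varphi\|c\rho)/c$. Otherwise it follows from $\Phi(s,\rho)\ge\min\{1,\rho\}$.

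### C.1. The Converse

Let $E=D\cup\{c_Z(x_T)>L\}$ and $h=c_Z\mathbf 1\{c_Z\le L\}$. Lemma B.2 and (1) give
$$
\mathrm{Rec}(f)\le\mathbb P_2(E)+\mathbb E_0\Big[\chi\cdot\frac1L\sum_{t=1}^Lh(x_t)\Big]+2\varepsilon .
$$
Given $Z$, the variables $h(x_t)$ are i.i.d. under $\mathbb P_0$, with mean at most one and second moment at most $L$. Their average has second moment at most two. By Cauchy–Schwarz and (3),
$$
\mathrm{Rec}(f)\le\mathbb P_2(E)+3\sqrt\Delta+2\varepsilon . \tag{7}
$$
Lemma B.1(i) and Markov's inequality give
$$
\mathbb P_0(E)\le\frac b{L\log(M/e)}+\frac1L=\rho_\varepsilon . \tag{8}
$$
Data processing in (1) yields $\mathrm{kl}(\mathbb P_2(E)\|\mathbb P_0(E))\le s$. Thus $\mathbb P_2(E)\le\Phi(s,\rho_\varepsilon)$, which proves Theorem 3.1(i).

In the long-context regime with $\varepsilon$ fixed, $\min\{1,\rho_\varepsilon\}=(1+o(1))\rho$. Apply (6) and then let $\varepsilon\to0$. This gives the upper bound in (ii). ∎

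### C.2. The Membership Test

Given $Z$ and a candidate, the test samples a module from the conditional law of $\Xi$ given $Z$. It plants the candidate in a fresh context, runs the protocol and accepts on $E$. It accepts the true key with probability $\mathbb P_2(E)$ and a fresh token with probability $\mathbb P_0(E)$. The two guarantees are (7) and (8).

Now keep $u_\mu$ as the candidate, but replace fact $\mu$ by an independent fact before training. This turns the first acceptance probability into the second. Differential privacy therefore gives $\mathbb P_2(E)\le e^{\varepsilon_0}\mathbb P_0(E)+\delta_0$, which proves Corollary 3.5. ∎

### C.3. The Matching Construction

Fix $\varepsilon\in(0,1)$ and put
$$
p=\frac\rho{1+3\varepsilon},\qquad \varphi=\Phi(s,p),\qquad n=\lceil(1+2\varepsilon)pL\rceil,\qquad J=\lfloor a/\lambda\rfloor,
$$
$$
N_1=L+\Big\lceil\frac m{\varepsilon p}\Big\rceil,\qquad N_2=\Big\lceil\frac{nm}{\varepsilon J}\Big\rceil .
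$$
Since $P$ is non-atomic, there are maps $h_1,h_2,h_3$ whose values on a random token are independent and uniform on $[N_1]$, $[N_2]$ and $\{0,1\}^{\lambda-2}$.

**Storage.** The module stores $F$. The backbone stores $N_1$ bits, which are independent given $F$. The bit in a cell $h_1(u_\nu)$ equals one with probability $\varphi$. Every other bit equals one with probability $p$. Then
$$
I(F;\Theta)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Theta\mid F)\,\|\,\mathrm{Ber}(p)^{\otimes N_1}\big)\le m\,\mathrm{kl}(\varphi\|p)\le ms . \tag{9}
$$

**Inference.** Call a token *marked* if the bit in its $h_1$-cell is one. The backbone sends the set of $h_2$-values of the marked tokens. If more than $n$ tokens are marked, it sends the empty set.

The module returns $(h_3(u_\nu),\delta_\nu)$ for the first $J$ keys whose $h_2$-values lie in that set, or for all of them if there are fewer. If a returned fingerprint matches a context token, the backbone adds the first such sign to $f^\star$. Otherwise it outputs $f^\star$.

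The reply uses $J\lambda\le a$ bits. Since $J\ge a/(2\lambda)$, the query eventually uses at most
$$
n\log\frac{eN_2}n+1\le n\log\frac{4e\lambda m}{\varepsilon a}+1=(1+2\varepsilon+o(1))pL\ell\le b
$$
bits.

**Errors.** In either kind of context, some unplanted key shares its fingerprint with a context token with probability at most $mL2^{2-\lambda}\le\Delta$. This bounds the excess rule risk.

The planted token is marked with probability $\varphi$. Given $F$, the number of other marked tokens has mean at most $(1+\varepsilon)pL$. Conditioning on $\Theta$ bounds its variance by $(1+\varepsilon)p(L+L^2/N_1)\le4pL$. By Chebyshev's inequality, this number reaches $n$ with probability at most $4/(\varepsilon^2pL)=o(1)$.

The $h_2$-values of the unplanted keys are independent of the query. The expected number that fall in the query set is at most $nm/N_2\le\varepsilon J$. They therefore fill the reply with probability at most $\varepsilon$.

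Without a false match, the squared error is zero if the planted key is returned and one otherwise. It never exceeds four. Hence
$$
\mathrm{Rec}(f)\ge\varphi-\varepsilon-4\Delta-o(1).
$$
By (6), $\varphi\ge\Phi(s,\rho)/(1+3\varepsilon)$. Letting $\varepsilon\to0$ completes the proof of Theorem 3.1. ∎

## D. Proof of the Relational Law

Here $\ell=(1+o(1))\log m$. By passing to subsequences, we may assume $\rho\to\rho_0$. Implicit constants may depend on $k,\alpha,\rho_0$ and a fixed $\varepsilon>0$.

### D.1. Stability of the Allocation Problem

**Lemma D.1.** For $\rho_0>0$ and $\varepsilon>0$, there is $\eta>0$ such that:

(i) every law on $[0,1/\alpha+\eta]$ with mean at most $\rho_0+\eta$ has $\Pr(\sum_j\xi_j\ge1-\eta)\le\Psi(\rho_0)+\varepsilon$;

(ii) some finitely supported law on $[0,1/\alpha]$, with dyadic masses and mean below $\rho_0$, has $\Pr(\sum_j\xi_j\ge1+2\eta)\ge\Psi(\rho_0)-\varepsilon$.

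In particular, $\Psi$ is continuous.

*Proof.* If (i) failed, take a weak limit of counterexamples as $\eta\to0$. The limit is admissible for $\Psi(\rho_0)$. By the portmanteau theorem it has $\Pr(\sum_j\xi_j\ge1)\ge\Psi(\rho_0)+\varepsilon$, a contradiction.

For (ii), start from a nearly optimal law and take a small $\theta>0$. Replace $\xi$ by $\xi+\theta(1/\alpha-\xi)$, and round up to a finite grid in $[0,1/\alpha]$ of mesh at most $\theta$. A sum that was at least one becomes at least $1+\theta(k/\alpha-1)$. The mean grows by at most $2\theta$.

Next replace $\xi$ by zero with probability $3\theta/\rho_0$. This brings the mean below $\rho_0$ and loses at most $3k\theta/\rho_0$ in probability. Finally, perturb the masses to be dyadic.

Continuity follows from (i), (ii), monotonicity and $\Psi(\rho)\le k\rho$. ∎

### D.2. Decoys Are Quasirandom

Averaging over $\mu$, the decoy law given $(F,\Theta,\Xi)$ is
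$$
\nu=\frac1m\sum_{i=1}^m\mathrm{Law}(u_i\mid\Theta,u_1,\dots,u_{i-1}).
$$
Let $c$ be its density with respect to $P^k$. Convexity and (1) give $\mathbb E\int c\log c\le s$.

A *cylinder intersection* is a set $\bigcap_{j\le k}C_j\subseteq[V]^k$ in which membership in $C_j$ does not depend on coordinate $j$.

**Lemma D.2.** Let $\tau=2\sqrt{kV^{k-1}/m}$. With probability $1-o(1)$, every cylinder intersection $C$ satisfies $\nu(C)\le P^k(C)+\tau$.

*Proof.* Let $\hat\nu$ be the empirical law of the keys. Both $\hat\nu(C)-\nu(C)$ and $\hat\nu(C)-P^k(C)$ are averages of $m$ martingale differences, each with conditional range one. The first uses the filtration generated by $\Theta$ and the successive keys, and the second uses the keys alone.

By Azuma–Hoeffding, each exceeds $\tau/2$ in absolute value with probability at most $2e^{-m\tau^2/2}=2e^{-2kV^{k-1}}$. There are at most $2^{kV^{k-1}}$ sets $C$. ∎

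Set
$$
K=\frac{L^{k-1}}{\rho\log L}.
$$
Define $h=c\,\mathbf 1\{c\le K\}$ on the event of Lemma D.2, and $h=0$ off it. We have $K=m^{o(1)}$, while $\tau$ is polynomially small in $m$ because $\alpha>k-1$.

Integrating over level sets extends the lemma to
$$
\int h\prod_j\phi_j\,dP^k\le\int\prod_j\phi_j\,dP^k+\tau \tag{10}
$$
whenever each $\phi_j$ takes values in $[0,1]$ and does not depend on coordinate $j$.

Consider a family of independent uniform tokens. Let $y_1,\dots,y_J$, with $J\le2^k$, be $k$-tuples of distinct variables from this family, and suppose that no two tuples use the same set of variables. For large $m$,
$$
\mathbb E\prod_{i\le J}h(y_i)\le1+J\tau K^{J-1}\le2 . \tag{11}
$$
To see this, condition on the variables outside $y_J$. Every other factor omits some variable of $y_J$. Thus (10) removes the factor $h(y_J)$ at a cost of $\tau K^{J-1}$, and we iterate.

### D.3. Quasirandomness Survives Sampling

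**Lemma D.3.** If $K=o(L^{k-1})$, then, uniformly over the possible functions $h$ and for an ordinary context,
$$
\mathbb E_X\sup_{I_1,\dots,I_k\subseteq[L]}\mathbb E_T\Big[(h(x_T)-1)\prod_j\mathbf 1\{t_j\in I_j\}\Big]=o(1).
$$

*Proof.* Generate $T$ by choosing $k$ disjoint random blocks of size $l=\lfloor L/k\rfloor$ and one position from each. Moving the average over blocks outside the supremum can only increase the expression. It therefore suffices to treat $k$ independent samples of size $l$, one for each coordinate.

For each coordinate, consider three classes of signed measures on $[V]$:

- *sample:* $l^{-1}\sum_t\phi(t)\delta_{x_t}$, with $0\le\phi\le1$;
- *population:* $\phi P$, with $0\le\phi\le1$;
- *sign:* the single measure $l^{-1}\sum_t\sigma_t\delta_{x_t}$, with independent uniform signs $\sigma_t$.

Here $\delta_x$ is a point mass. Given a class for each coordinate, take the expected supremum of the integral of $h-1$ against the product measure. We must bound this value when every class is *sample*.

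Fix one sample coordinate and condition on the randomness of the others. The supremum has the form $\sup_{y\in\mathcal Y}l^{-1}\sum_ty(x_t)_+$ for a bounded class $\mathcal Y$. We apply symmetrization and then the contraction principle for the 1-Lipschitz map $y\mapsto y_+$ (Ledoux and Talagrand, 1991):
$$
\mathbb E\sup_y\frac1l\sum_ty(x_t)_+\le\sup_y\int y_+\,dP+2\,\mathbb E\sup_y\frac1l\sum_t\sigma_ty(x_t).
$$
The two terms on the right are the population and sign versions of that coordinate. Iterating gives the bound $\sum_{S\subseteq[k]}2^{|S|}Q_S$, where $Q_S$ uses signs on $S$ and the population class elsewhere.

Let $g_S$ be the function of the population coordinates obtained by integrating $h-1$ against the sign measures. There are three cases.

*Case $S=\varnothing$.* By (10), $Q_S\le\tau$.

*Case $|S|\ge k-1$.* Orthogonality of the signs gives
$$
Q_S\le(\mathbb Eg_S^2)^{1/2}=\Big(l^{-|S|}\int(h-1)^2\,dP^k\Big)^{1/2}=O\Big(\sqrt{K/l^{k-1}}\Big)=o(1).
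$$

*Case $1\le|S|\le k-2$.* Put $q=k-|S|\ge2$. Take two independent copies of each population variable, and let $y^\omega$ select copies according to $\omega\in\{0,1\}^q$. Applying Cauchy–Schwarz once in each population coordinate, and then Jensen's inequality, gives the box-norm bound
$$
Q_S^{2^q}\le\mathbb E\prod_{\omega}g_S(y^\omega).
$$
Expand the product over the sample indices, and fix one coordinate in $S$. The signs average to zero unless two of the $2^q$ indices in that coordinate coincide. This happens for an $O(1/l)$ fraction of the terms.

In every term, the $2^q$ tuples use different sets of variables, because their population parts differ. By $|h-1|\le h+1$ and (11), each term has expectation $O(1)$. Hence $Q_S=o(1)$. ∎

### D.4. The Converse

The claim is trivial when $\rho=1$, so assume $b=\rho L\ell$. Apply Lemma B.2 with $\varepsilon$ fixed, so that $M=m^{1-o(1)}$. Separate the decoys with $c>K$, and use (2) and Lemma D.2. With $w=\mathbb E_Th(x_T)$, we obtain
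$$
\mathrm{Rec}(f)\le\frac s{\log(K/e)}+\mathbb E_0[\chi w]+\mathbb E_0[h(x_T)\mathbf 1_D]+2\varepsilon+o(1). \tag{12}
$$

Under $\mathbb P_0$, the function $h$ is independent of $X$. By (11), $\mathbb E_0h(x_T)h(x_{T'})\le2$ when $T$ and $T'$ differ as sets. Otherwise this expectation is at most $2K$. With $w_{j,t}=\mathbb E_T[h(x_T)\mid t_j=t]$, it follows that
$$
\mathbb E_0w^2\le2+\frac{2K}{\binom Lk}=O(1),\qquad
\mathbb E_0w_{j,t}^2\le2+\frac{2K}{\binom{L-1}{k-1}}=O\Big(1+\frac1{\rho\log L}\Big).
$$
By (3), the second term of (12) is $O(\sqrt\Delta)$. We bound the third term in two cases.

*Case $\rho_0=0$.* Let $I=\{t:\iota_t>(\log M)/k\}$. Lemma B.1(i) gives $\mathbb E_0|I|=O(\rho L)$. On $D$, some planted position lies in $I$. By Cauchy–Schwarz,
$$
\mathbb E_0[h(x_T)\mathbf 1_D]\le\sum_j\mathbb E_0\frac1L\sum_{t\in I}w_{j,t}
=O\Big(\sqrt{\rho+1/\log L}\Big)=o(1).
$$

*Case $\rho_0>0$.* Take $\eta$ from Lemma D.1 and put $\xi_t=(\iota_t)_+/\log m$. Since $R_{\pi,t}\le V$, eventually $\xi_t\le1/\alpha+\eta$. By Lemma B.1(ii) with $z=\sqrt{\log m}$, the average of the $\xi_t$ is at most $\rho_0+\eta$ with probability $1-o(1)$.

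Round each $\xi_t$ up to a multiple of $\eta/(2k)$. Let $D'$ be the event that the rounded values on $T$ sum to at least $1-\eta/2$. For large $m$,
$$
D\subseteq D'\subseteq\Big\{\sum_{t\in T}\xi_t\ge1-\eta\Big\}.
$$
As a set of tuples $T$, the event $D'$ is a disjoint union of $O(1)$ product sets. Since $K=o(L^{k-1})$, Lemma D.3 gives
$$
\mathbb E_0[h(x_T)\mathbf 1_D]\le\mathbb P_0(D')+o(1).
$$
Under $\mathbb P_0$, the tuple $T$ is independent of the exposures. It is within $k^2/L$ in total variation of $k$ independent uniform positions. Applying Lemma D.1(i) to the empirical law of the $\xi_t$ gives $\mathbb P_0(D')\le\Psi(\rho_0)+\varepsilon+o(1)$.

Finally, $\log(K/e)=(1+o(1))\log(L^{k-1}/\rho)$ and $\mathrm{Rec}(f)\le1$. Substituting in (12) and letting $\varepsilon\to0$ proves the upper bound. ∎

### D.5. The Matching Construction

**Prefixes.** If $\rho_0>0$, take the law from Lemma D.1(ii). Decrease $\eta$ if necessary so that $k/\alpha>1+2\eta$. Using the first $O(1)$ bits of a token $x$, assign it a value $\xi(x)$ with this law. At every position, the backbone sends those bits and the first $\min\{\log V,\lceil\xi(x_t)\log m\rceil\}$ bits of $x_t$.

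The mean of $\xi$ is below $\rho_0$. By the law of large numbers, with probability $1-o(1)$ these prefixes leave a fixed fraction of the budget $b$ unused.

Call a tuple *covered* if its $\xi$-values sum to at least $1+2\eta$. For large $m$, the prefixes of a covered tuple contain at least $(1+\eta)\log m$ bits. A random key is covered with probability $\kappa\ge\Psi(\rho_0)-\varepsilon$.

If $\rho_0=0$, send no prefixes, call no tuple covered and put $\kappa=0$. In this case take any $\eta>0$ with $k/\alpha>1+2\eta$.

**Marks.** Put $p=\rho/(L^{k-1}\log L)$. Let $\varphi\le1$ be maximal subject to $(1-\kappa)\varphi\log(1/p)\le s$. The backbone stores a mark for each tuple in $[V]^k$, drawn independently given $F$. An uncovered key is marked with probability $p+(1-p)\varphi$, and every other tuple with probability $p$.

By convexity, $\mathrm{kl}(p+(1-p)\varphi\|p)\le\varphi\log(1/p)$. As in (9), the leakage is at most $s$.

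The backbone also lists in full all marked tuples that occur at distinct positions of the context. If its message would exceed the budget, it makes no lookup and outputs $f^\star$.

**Reply.** The module seeks a key that is listed, or that agrees with the transmitted prefixes on a covered tuple of positions. It returns the sign of the first such key, or zero, using two bits. The backbone adds the reply to $f^\star$.

**Errors.** Unplanted keys are independent of the context. The probability that one of them occurs in full, or agrees on a covered tuple, is at most
$$
mL^k\big(V^{-k}+m^{-1-\eta}\big)\le\Delta
$$
for large $m$. This bounds the excess rule risk.

The expected number of listed non-keys is at most $L^kp=\rho L/\log L$. Since $\rho L\to\infty$, the list takes $o(b)$ bits with probability $1-o(1)$. Apart from events of probability $o(1)$, the planted fact is therefore recalled whenever its key is covered or marked. Thus
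$$
\mathrm{Rec}(f)\ge\kappa+(1-\kappa)\varphi-o(1)=\min\Big\{1,\kappa+\frac s{\log(1/p)}\Big\}-o(1).
$$
Since $\log(1/p)=(1+o(1))\log(L^{k-1}/\rho)$, letting $\varepsilon\to0$ proves Theorem 3.2. ∎

### D.6. Proof of Corollary 3.3

Parts 1 and 2 follow from Theorem 3.2 and the two elementary properties of $\Psi$.

For part 3, keep one table of marks for each sign. Mark every key of that sign, and mark every other tuple independently with probability $\Delta/(4L^k)$. Add to $f^\star$ the sign of the first marked tuple found in the context, if there is one.

As in (9), the leakage is at most $\log(4L^k/\Delta)=(k+o(1))\log L$. A false mark is found with probability at most $\Delta/2+mL^kV^{-k}\le\Delta$, and the planted key is always marked. ∎

## E. Proof of the Decoder Theorem

### E.1. The Converse

Consider the event that all tokens have norm at most $m^{C+1}$. By Markov's inequality, it fails with probability at most $(L+1)d/m^{2C+2}\le2/m^2$, in both ordinary and planted contexts.

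On this event, the heads and the output are bounded by a fixed power of $m$. The same is true of the Lipschitz constant of the heads in their parameters, and of the output in the heads. Round the head parameters, the head values and the output to multiples of $m^{-C_1}$. For a sufficiently large constant $C_1$, this changes the output by at most $1/m$.

Let $\Theta$ be the rounded head parameters, and let $\Xi$ be the readout and the MLP. The backbone sends the rounded heads, and the module returns the rounded output. Off the event, the backbone outputs $f^\star$. This is a modular model with
$$
b=O(H\log m),\qquad a=O(\log m),\qquad s=O\Big(\frac{H(d+L)\log m}m\Big)=o(1).
$$
Its root-mean-square errors on the two kinds of context exceed those of the decoder by $O(1/m)$.

We may assume $\mathrm{Rec}(f)\ge0$, so the recall decreases by at most $O(1/m)$. Apply Theorem 3.1(i) with $\varepsilon=m^{-1/4}$, for which $\rho_\varepsilon=O(H/L)$. Pinsker's inequality gives $\Phi(s,\rho_\varepsilon)\le\rho_\varepsilon+\sqrt s$. This proves Theorem 3.4(i). ∎

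### E.2. The Construction

Use $r$ heads and the linear readout to compute $f^\star$. Choose $\zeta$ with $\psi(\zeta)\ne0$ and a unit vector $v\in\mathbb R^d$. As in Lemma D.7 of [S], the head with query $(0,e_0)$, key $(0,\zeta e_t)$ and value $(v,0)$ outputs $\psi(\zeta)\langle v,x_t\rangle$. Use one such head for each $t\le n$.

Put $\omega=(mL)^{-2}$ and
$$
\vartheta_i(x)=\big(1-|\langle v,x-u_i\rangle|/\omega\big)_+ .
$$
If $|\langle v,u_i\rangle|>m$, set $\vartheta_i=0$ instead. This has probability at most $m^{-2}$ for each key. Each tent needs three ReLU units with parameters of size $O(m^2L^2)$. The decoder can therefore output
$$
f=f^\star+\sum_{t\le n}\sum_{i\le m}\delta_i\vartheta_i(x_t).
$$

If $x_t$ is independent of $u_i$, then $\mathbb E\vartheta_i(x_t)^2\le\omega$. Orthogonality of the signs bounds the second moment of the sum of all such terms by $mn^2\omega\le1/m$. This bounds $\Delta(f)$.

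In a planted context, the only other term is the one with $(t,i)=(T,\mu)$. It contributes $\delta_\mu$ with probability at least $n/L-m^{-2}$, and zero otherwise. Hence $\mathrm{Rec}(f)\ge n/L-O(m^{-1/2})$, which proves Theorem 3.4(ii). ∎
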